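# Route selection from smoothed travel times: minimax regret and the choice of the smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Travel times in a road network can be estimated by smoothing noisy measurements with a graph Laplacian, after which a route is picked on the basis of the estimates. This paper asks how much time the driver loses by following that route, and how much smoothing keeps the loss smallest.

We determine the minimax regret up to a constant factor. For a diagonal trip of $m$ streets on a grid it is of order $m^{2/3}$, and it is attained by smoothing over a radius of $m^{1/3}$ streets. The same radius works for networks of any size and of any dimension between one and three. Generalized cross-validation smooths too much: on a grid with $q=o(m^4)$ streets its worst-case regret is of order $m^{1/2}q^{1/8}$, which is at least of order $m^{3/4}$. We give a rule that attains the minimax regret without knowing how smooth the travel times are.

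## 1. Introduction

A navigation service has few recent measurements on any single street, but nearby streets tend to be similarly congested. Kamphuis, Mandjes and Serra [12] turn this observation into an estimator. They cut the streets into segments, penalize differences between adjacent segments, and tune the penalty by generalized cross-validation (GCV). They then select routes using the fitted values. Their theory concerns the consistency of the estimates, and the selected routes are assessed by simulation.

The driver is interested in the *regret*, which is the expected travel time of the recommended route minus that of the best route. This raises the question studied here. *How small can the regret be made, and how much should one smooth to get there?* The answer cannot be read off from the mean squared error. A narrow fast corridor contributes little to that error but may decide the best route. Moreover, an optimizer that searches exponentially many routes will find one along which the noise is favorable.

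Laplacian smoothing is well understood as an estimation method; see [13, 14, 18] for rates on large graphs. Yan, Johndrow, Woodard and Sun [20] compare predictors for the duration of a given route. Closest to our question is the work of Matsypura, Pan and Wang [16], who convert edgewise error bounds for a Laplacian-regularized estimator into guarantees for the estimated shortest path. In the notation below their bias bound is of order $Bh$ per street, and the noise per street is small only if $h$ is large. Summing such bounds along a route therefore gives a guarantee that is at best linear in its length. A maximum-norm argument is also used in [1], for low-rank denoising.

That estimation error can be a poor guide to decisions is a theme of Elmachtoub and Grigas [7], and Gupta and Rusmevichientong [11] show that cross-validation can fail in large linear programs with noisy objectives. The effect of searching many paths is central to the detection problems of [2, 5], in which the signal lives on a single path. As far as we know, the minimax regret of route selection under Laplacian smoothness has not been determined before.

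Our contributions are threefold.

- We prove upper and lower bounds on the regret that match up to a constant, jointly in the trip length, the noise level and the roughness of the travel times. No logarithmic factor is lost, and the constants depend on neither the size of the network nor the resolution.
- We give a data-driven rule that attains these bounds.
- We find the exact order of the worst-case regret of GCV on grids, and show that using no smoothing gives linear regret.

Section 2 introduces the model and Section 3 the procedure. Section 4 contains the assumptions and the main results, and Section 5 treats the grid. Section 6 concludes. The proofs are in two appendices.

## 2. Notation, model, observations

### 2.1. Some notation

The network is a connected simple graph $G=(V,E)$. Its vertices are *intersections* and its $q$ edges are *streets*. Each street has length one, $\operatorname{dist}$ is the distance along streets, and $\ell$ is the diameter.

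As in [12], we pass to a higher resolution by cutting each street into $r\ge1$ equal *segments*. We identify a segment with its midpoint, and write $x\sim y$ if two segments share an endpoint. Let $L$ be the Laplacian of this adjacency relation, that is, of the line graph of the subdivided network.

Each segment is given mass $1/r$. For functions on the segments we put

$$\langle f,g\rangle=\frac1r\sum_x f_xg_x,\qquad \Delta=r^2L,\qquad \mathcal E(f)=\langle f,\Delta f\rangle=r\sum_{x\sim y}(f_x-f_y)^2,$$

where the last sum is over unordered pairs. The norm $\|\cdot\|$ belongs to this inner product. We write $1_e$ and $1_\psi$ for the indicators of the segments of a street $e$ and of a path $\psi$.

### 2.2. The data format

We use the Gaussian model of [12] with a common known variance. The averaged measurements are $X\sim\mathcal N(\mu,\sigma^2I)$, where $\mu_x$ is the expected time to cross segment $x$. Setting $f=r\mu$, $Y=rX$ and $s=\sigma\sqrt r$, this reads

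$$Y=f+sW,$$

where $W$ is a standard Gaussian vector for $\langle\cdot,\cdot\rangle$. The expected time to cross street $e$ is $\tau_e=\langle f,1_e\rangle$, and $s$ is the standard error of its raw estimate. We assume known bounds

$$0<a\le\tau_e\le b,\qquad e\in E, \tag{1}$$

with $a<b$, and write $\bar\tau=(a+b)/2$.

### 2.3. The regret

Fix intersections $o$ and $o'$ at distance $m\ge2$. A *route* is any simple path from $o$ to $o'$. Its expected duration and its regret are

$$T_f(\psi)=\langle f,1_\psi\rangle,\qquad \operatorname{Reg}_f(\psi)=T_f(\psi)-\min_{\psi'}T_f(\psi').$$

A *rule* is any map, possibly randomized, from the data to routes.

## 3. The route selection procedure

### 3.1. Routing with a given amount of smoothing

The estimator of [12] with parameter $\lambda$ is $H_hY$, where

$$H_h=(I+h^2\Delta)^{-1},\qquad \lambda=(hr/\sigma)^2 .$$

We call $h$ the *radius*, since $H_h$ averages over distances of about $h$ streets.

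Given an estimate $g$ of $f$, we clip each street time $\langle g,1_e\rangle$ to $[a,b]$ and run Dijkstra's algorithm. The resulting route is denoted by $\psi[g]$, with ties broken in a fixed way.

### 3.2. Choice of the radius

The radius $\hat h$ selected by GCV [9, 12] is a minimizer of

$$\frac{\|(I-H_h)Y\|^2}{(\operatorname{tr}(I-H_h))^2},$$

extended by continuity to $h\in[0,\infty]$. We write $\psi_{\rm GCV}=\psi[H_{\hat h}Y]$.

Our alternative compares routes instead of fitted values. It accepts a heavily smoothed candidate unless fresh data, smoothed less heavily, show it to be clearly slower than a competitor. The comparison scheme is adapted from Goldenshluger and Lepski [8]. Splitting the data removes the need for a tuning constant.

### 3.3. Summary of the procedure

Let $D$ be the dimension of the network, defined in Section 4; for a grid, $D=2$.

- Form two independent copies $Y',Y''$ of $f+\sqrt2\,sW$. One can split the measurements in half, or take $Y\pm s\widetilde W$ with simulated independent noise $\widetilde W$.
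- Put $J=\lfloor\log_2m\rfloor$, $h_0=0$, and $h_j=2^j$ for $1\le j\le J$. For $0\le j\le J$ let
$$\psi_j=\psi[H_{h_j}Y'],\qquad \gamma_j=sm\,2^{-jD/2}.$$
- For $i\le j$ compute $\Gamma_{ij}=\langle H_{h_i}Y'',1_{\psi_j}-1_{\psi_i}\rangle$.
- Return $\hat\psi=\psi_{\hat\jmath}$, where $\hat\jmath$ minimizes
$$C_j=\gamma_j+\max_{i\le j}(\Gamma_{ij}-\gamma_i)_+ .$$

This takes $O(\log m)$ sparse linear solves and runs of Dijkstra's algorithm.

## 4. Assumptions on the mean, the network and the trip

### 4.1. A model for the mean

We consider the smoothness budget that corresponds to the penalty:

$$\mathcal F(B)=\{f:\ f\text{ satisfies (1) and }\mathcal E(f)\le B^2\}.$$

In the notation of [12], $\mathcal E(f)=r^3P(\mu)$. The budget applies to the whole network, including differences across intersections. On a grid, a profile that varies smoothly by a bounded amount over the whole city has bounded $B$.

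### 4.2. The network and the trip

Throughout, $D\in(1,3)$ and $\kappa\ge4$ are constants, $b\le\kappa a$, and the following two conditions hold.

**(A1)** Every ball of radius $R\ge1$ meets at most $\kappa R^D$ streets.

**(A2)** For every nonempty $F\subset E$ with $|F|\le q/2$, at least $|F|^{1-1/D}/\kappa$ intersections are incident both to a street in $F$ and to a street outside $F$.

The first condition bounds the density of streets, and the second says that a district has enough exits. For the lower bound we also need the driver to have a choice.

**(A3)** We have $m\ge\kappa$, and for each integer $1\le w\le m/\kappa$ there is a route of $m$ streets containing at least $m/(\kappa w)$ street-disjoint stretches with the following property. Each stretch has an alternative, of the same length and with the same endpoints, that visits an intersection at distance at least $w$ from the stretch.

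The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$ and $D$, unless stated otherwise.

### 4.3. Performance of the procedure

Define

$$h_*=\Big(\frac{s^2m}{B^2}\Big)^{1/3},\qquad R_*=m\cdot\min\big\{b-a,\ s,\ s\,h_*^{-D/2}\big\}.$$

We assume $B\ge s/m$, which is equivalent to $h_*\le m$.

**Theorem 1.**

(i) *For $f\in\mathcal F(B)$ we have $\mathbb E\operatorname{Reg}_f(\psi[Y])\lesssim sm$ and, for $1\le h\le m$,*

$$\mathbb E\operatorname{Reg}_f(\psi[H_hY])\lesssim s\,m\,h^{-D/2}+B\,m^{1/2}h^{(3-D)/2}.$$

*Taking $h=h_*$ if $h_*\ge1$, and $h=0$ otherwise, gives expected regret $\lesssim R_*$.*

(ii) *Under (A3), every rule has expected regret $\gtrsim R_*$ for some $f\in\mathcal F(B)$.*

For $D=2$ the minimax regret is thus of order

$$\min\big\{(b-a)m,\ sm,\ (sB^2m^2)^{1/3}\big\}.$$

The radius $h_*$ depends on the trip, but not on $q$ or $D$. For given $s$ and $B$, the resolution $r$ plays no role either.

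The two terms in (i) have a simple interpretation. The smoothed noise along one route is of order $s(mh^{1-D})^{1/2}$. At radius $h$ the optimizer can distinguish $e^{O(m/h)}$ routes, which costs a further factor $(m/h)^{1/2}$. The second term is the bias that arises when the whole smoothness budget is spent on a corridor of width $h$.

The procedure of Section 3.3 needs no knowledge of $B$. Let $\Psi$ be the set of routes in which every subpath has at most $\kappa$ times as many streets as the distance between its endpoints, and put

$$\|g\|_\Psi=\max_{\psi\in\Psi}\sum_{e\in\psi}|\langle g,1_e\rangle|.$$

**Theorem 2.** *Let $f$ satisfy (1), and put $\beta_j=\max_{i\le j}\|(I-H_{h_i})f\|_\Psi$. Then*

$$\mathbb E\operatorname{Reg}_f(\hat\psi)\lesssim\min_{0\le j\le J}(\beta_j+\gamma_j).$$

*Moreover, $\sup_{f\in\mathcal F(B)}\mathbb E\operatorname{Reg}_f(\hat\psi)\lesssim R_*$ for every $B\ge s/m$.*

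## 5. Route selection on the grid

The grid on $\{0,\dots,M\}^2$ clearly satisfies (A1) with $D=2$. To check (A2), let $j$ be the number of intersections counted there, and call a row or column *clean* if it contains none of them. If $j>M/10$, then $|F|\lesssim j^2$. Otherwise the clean lines form a connected set containing more than half of the streets. They therefore lie outside $F$, as does every street touching them. The streets of $F$ then have their endpoints among at most $j^2$ intersections, and again $|F|\lesssim j^2$.

A *diagonal trip* is one with $o'=o+(k,k)$, so that $m=2k$. It satisfies (A3) once $m\ge\kappa$. Indeed, place $\lfloor k/w\rfloor$ squares of side $w$ along the diagonal, and use the two ways around each square.

**Theorem 3.** *Let $D=2$, and fix $r,s,a,b,B$ and $\delta\in(0,1)$. There are constants $c,K>0$, depending only on these and on $\kappa$, for which the following hold.*

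(i) *On every network with $q$ large enough, for every trip and every $f\in\mathcal F(B)$,*

$$\mathbb P\big(\operatorname{Reg}_f(\psi_{\rm GCV})\le Km^{1/2}q^{1/8}\big)\ge1-\delta .$$

(ii) *Along any sequence of diagonal trips on grids with $m\to\infty$ and $q=o(m^4)$, there is eventually an $f\in\mathcal F(B)$ with*

$$\mathbb P\big(\operatorname{Reg}_f(\psi_{\rm GCV})\ge c\,m^{1/2}q^{1/8}\big)\ge1-\delta .$$

(iii) *For every sufficiently long diagonal trip there is an $f\in\mathcal F(B)$ with $\mathbb P(\operatorname{Reg}_f(\psi[Y])\ge cm)\ge1-\delta$.*

For a trip across the whole city, so that $q\asymp m^2$, the results compare as follows.

| Method | Radius | Order of worst-case regret |
|---|---|---|
| No smoothing | $0$ | $m$ |
| GCV | at least of order $m^{1/2}$ | $m^{3/4}$ |
| Optimal radius | $m^{1/3}$ | $m^{2/3}$ |
| Procedure of Section 3.3 | data-driven | $m^{2/3}$ |

If the trip stays the same and the map grows, the minimax regret remains of order $m^{2/3}$. The regret of GCV increases, and becomes nearly linear in $m$ as $q$ approaches $m^4$.

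## 6. Discussion and concluding remarks

The Laplacian smoother of [12], followed by Dijkstra's algorithm, is a minimax routing method provided that it is tuned to the trip. GCV tunes it to the whole map, and can thereby erase a corridor that the data would have revealed. This does not conflict with the consistency theorem of [12], which concerns a fixed network.

The routing criteria in [12] include posterior quantiles. The posterior variance of $T_f(\psi)$ is $s^2\langle1_\psi,H_h1_\psi\rangle$, which for $\psi\in\Psi$ and $1\le h\le m$ is $\lesssim s^2mh^{1-D}$ by Lemma 3. Suppose one minimizes over $\Psi$ the estimated time plus a fixed multiple of the posterior standard deviation. Inequality (2) below then gains only a term of the order of this standard deviation. So the bounds in Theorem 1(i) for a given radius, and those in Theorem 3(i)–(ii), are unaffected. In particular, this form of caution does not repair GCV.

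Several questions remain. Our results are asymptotic or up to constants, and we have not run numerical experiments. We have not proved that every positive radius much smaller than $h_*$ is suboptimal. Finally, (A3) expresses the presence of many equally long routes, and irregular networks that lack it may permit a smaller regret.

## Appendix A. Auxiliary results

Let $P_t=e^{-t\Delta}$, and define its kernel by $P_tg(x)=\langle p_t(x,\cdot),g\rangle$. These operators are symmetric, preserve positivity and constants, and contract both $\|\cdot\|$ and $\|\cdot\|_\infty$. Also,

$$H_h=\int_0^\infty e^{-u}P_{uh^2}\,du .$$

By (A1), all degrees are bounded.

We use Gaussian concentration [3, Theorem 5.5]: a $\Lambda$-Lipschitz function $\xi$ of $W$ satisfies $\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le e^{\theta^2\Lambda^2/2}$ for all real $\theta$. Hence $\mathbb E(\xi-\mathbb E\xi)^4\lesssim\Lambda^4$. For $n$ such functions, $\mathbb E\max_i\xi_i\le\max_i\mathbb E\xi_i+\Lambda\sqrt{2\log n}$.

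Every route that is fastest for some street times in $[a,b]$ belongs to $\Psi$, because its subpaths are fastest too. A route in $\Psi$ has at most $\kappa m$ streets. Only $O(R)$ of them meet a given ball of radius $R\ge1$, as one sees by considering the first and the last that do.

Let $f$ satisfy (1). Clipping does not increase the error on any street. Comparing estimated and true times on $\psi[g]$ and on an optimal route therefore gives

$$\operatorname{Reg}_f(\psi[g])\le2\|g-f\|_\Psi,\qquad \operatorname{Reg}_f(\psi[g])\le2\kappa(b-a)m. \tag{2}$$

Finally, $\|g\|_\Psi=\max_{\chi\in\mathcal A}\langle g,\chi\rangle$, where $\mathcal A$ consists of the functions $\sum_{e\in\psi}\pm1_e$ with $\psi\in\Psi$.

The first two lemmas follow the classical path from isoperimetry to heat kernel bounds [4, 10, 17]. We include the proofs because we need constants that do not depend on $r$.

**Lemma 1.**

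(a) *We have $\ell^D\asymp q$, and every ball of radius $R\in[1,\ell]$ has mass $\asymp R^D$.*

(b) *If $u\ge0$ is supported on a set of mass $v\le q/2$, then $\mathcal E(u)\gtrsim v^{-2/D}\|u\|^2$.*

*Proof.* (a) Let $F_j$ be the set of streets with an endpoint at distance less than $j$ from a given intersection. While $|F_j|\le q/2$, condition (A2) gives

$$|F_{j+1}|\ge|F_j|+|F_j|^{1-1/D}/(2\kappa).$$

Thus $|F_j|\gtrsim\min\{j^D,q\}$, and $|F_j|>q/2$ for some $j\lesssim q^{1/D}$. Two sets containing more than half of the streets intersect, so $\ell\lesssim q^{1/D}$. The reverse inequalities follow from (A1).

(b) Let $S$ be a nonempty set of segments of mass $|S|\le q/2$. Let $\partial S\ge1$ be the number of adjacent pairs with exactly one member in $S$. Let $F$ consist of the streets wholly in $S$, and $F'$ of those partly but not wholly in $S$. Then $|F'|\le\partial S$.

Each intersection counted in (A2) is an endpoint of a street in $F'$, or the meeting point of a pair counted by $\partial S$. Hence $|F|^{1-1/D}\le3\kappa\,\partial S$. Since $|S|\le|F|+|F'|$, we get $\partial S\gtrsim|S|^{1-1/D}$.

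Applying this to the level sets of $u^2$, and then using the Cauchy–Schwarz inequality, gives

$$v^{-1/D}\|u\|^2\lesssim\sum_{x\sim y}|u_x^2-u_y^2|\lesssim\big(\mathcal E(u)/r\big)^{1/2}\big(r\|u\|^2\big)^{1/2}.\qquad\square$$

**Lemma 2.** *For $0<t\le\ell^2$ we have $\|p_t(x,\cdot)\|^2\lesssim t^{-D/2}$. For $1\le t\le\ell^2$,*

$$p_t(x,y)\lesssim t^{-D/2}\big(1+\operatorname{dist}(x,y)/\sqrt t\,\big)^{-4}.$$

*Proof.* Put $u=p_t(x,\cdot)$ and $n(t)=\|u\|^2$, so that $n'=-2\mathcal E(u)$ and $n\le n(0)=r$. Since $\langle u,1\rangle=1$, the function $(u-n/4)_+$ has squared norm at least $n/2$ and support of mass at most $4/n$. Its energy is at most $\mathcal E(u)$. Lemma 1(b) gives $-n'\gtrsim n^{1+2/D}$ as long as $n\ge8/q$. Hence $n(t)\lesssim t^{-D/2}+1/q$, which proves the first claim.

Let $\rho=\operatorname{dist}(x,\cdot)$ and $\Phi(t)=\|\rho^4u\|^2$, so that $\Phi(0)=0$. We use the identity

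$$(u_y-u_z)(\rho_y^8u_y-\rho_z^8u_z)=(\rho_y^4u_y-\rho_z^4u_z)^2-u_yu_z(\rho_y^4-\rho_z^4)^2 .$$

Since $|\rho_y-\rho_z|\le1/r$ for $y\sim z$, it gives

$$\Phi'\le2r\sum_{y\sim z}u_yu_z(\rho_y^4-\rho_z^4)^2\lesssim\|\rho^3u\|^2+r^{-6}n\lesssim(1+\Phi)^{3/4}n^{1/4}.$$

The last step uses Hölder's inequality and $n\le r$. Integrating yields $\Phi(t)\lesssim t^{4-D/2}$ for $\frac12\le t\le\ell^2$. For these $t$, therefore,

$$\|(1+\rho/\sqrt t)^4u\|^2\lesssim t^{-D/2}.$$

Now write $p_t(x,y)=\langle p_{t/2}(x,\cdot),p_{t/2}(y,\cdot)\rangle$, and apply the triangle inequality for $\operatorname{dist}$ and the Cauchy–Schwarz inequality. $\square$

The next lemma is a trace inequality along routes. It controls the bias.

**Lemma 3.** *Let $1\le h\le\ell$.*

(a) *Suppose $0\le\varphi\le1$ has mass at most $AR$ in every ball of radius $R\ge1$, where $A\ge1$. Then $\|H_h\varphi\|_\infty\lesssim Ah^{1-D}$.*

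(b) *For $\chi\in\mathcal A$ we have $\|H_h\chi\|^2\le\langle\chi,H_h\chi\rangle\lesssim mh^{1-D}$.*

(c) *For all $g$ and $f$,*

$$\|g\|_\Psi^2\lesssim mh^{1-D}\big(\|g\|^2+h^2\mathcal E(g)\big),\qquad \|(I-H_h)f\|_\Psi^2\lesssim mh^{3-D}\mathcal E(f).$$

*Proof.* Summing Lemma 2 over dyadic annuli gives $\|P_t\varphi\|_\infty\lesssim At^{(1-D)/2}$ for $1\le t\le h^2$. The same bound is trivial for $t<1$, and $\|P_t\varphi\|_\infty$ is nonincreasing in $t$. Hence

$$\|H_h\varphi\|_\infty\lesssim Ah^{1-D}\int_0^\infty e^{-u}(u\wedge1)^{(1-D)/2}\,du .$$

The integral is finite because $D<3$, which proves (a).

For (b), use $0\preceq H_h\preceq I$, the inequality $\langle\chi,H_h\chi\rangle\le\langle1_\psi,H_h1_\psi\rangle$, and (a) with $\varphi=1_\psi$.

The first bound in (c) follows from $\langle g,\chi\rangle^2\le\langle\chi,H_h\chi\rangle\langle g,H_h^{-1}g\rangle$. For $g=(I-H_h)f$, the spectral theorem gives $\langle g,H_h^{-1}g\rangle\le h^2\mathcal E(f)$, which yields the second. $\square$

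For the noise we use a coarse-graining argument in the spirit of the bounds for greedy lattice animals [6].

**Lemma 4.** *We have $\mathbb E\|W\|_\Psi\lesssim m$, and $\mathbb E\|H_hW\|_\Psi\lesssim mh^{-D/2}$ for $1\le h\le m$.*

*Proof.* The set $\mathcal A$ has $e^{O(m)}$ elements, each with $\|\chi\|^2\le\kappa m$. This proves the first claim.

The function $t\mapsto\mathbb E\|P_tW\|_\Psi$ is nonincreasing. Indeed, for $t<t'$ the vector $P_tW$ is distributed as $P_{t'}W$ plus an independent centered Gaussian vector, so Jensen's inequality applies. By the integral formula for $H_h$, it therefore suffices to prove

$$\mathbb E\|P_tW\|_\Psi\lesssim mt^{-D/4},\qquad 2\le t\le m^2. \tag{3}$$

Put $w=\sqrt{t/2}$, and take a maximal set of intersections at mutual distances greater than $2w$. By Lemma 1(a), a ball of radius $O(w)$ contains $O(1)$ of these points.

Cut $\psi\in\Psi$ into $O(m/w)$ consecutive pieces of $\lceil w\rceil$ streets, the last possibly shorter. Let $z_i$ be the point of the set nearest to the start of piece $i$. Consecutive $z_i$ are at distance $O(w)$, so only $e^{O(m/w)}$ sequences $z=(z_i)$ occur. By Lemma 2,

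$$P_{t/2}1_\psi\lesssim Q_z:=w^{1-D}\sum_i\big(1+\operatorname{dist}(z_i,\cdot)/w\big)^{-4}.$$

Condition (A1) gives $\langle Q_z,1\rangle\lesssim m$. Since $\psi\in\Psi$, a ball of radius $Rw$ with $R\ge1$ contains $z_i$ for only $O(R)$ indices $i$. Thus $\|Q_z\|_\infty\lesssim w^{1-D}$, and so $\|Q_z\|^2\lesssim mw^{1-D}$.

By positivity and symmetry of $P_{t/2}$,

$$\sum_{e\in\psi}|\langle P_tW,1_e\rangle|\le\langle|P_{t/2}W|,P_{t/2}1_\psi\rangle\lesssim\xi_z:=\langle|P_{t/2}W|,Q_z\rangle .$$

Lemma 2 gives $\mathbb E\xi_z\lesssim mw^{-D/2}$, and $\xi_z$ is a $\|Q_z\|$-Lipschitz function of $W$. Consequently

$$\mathbb E\max_z\xi_z\lesssim mw^{-D/2}+(mw^{1-D})^{1/2}(m/w)^{1/2}\lesssim mw^{-D/2},$$

which is (3). $\square$

The last lemma describes the radius chosen by GCV. Its proof uses summation by parts, as is usual for ordered smoothers [15].

**Lemma 5.** *In the setting of Theorem 3 there is a constant $K_\delta$ with the following property. For all large $q$ and all $f\in\mathcal F(B)$, with probability at least $1-\delta$,*

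$$\hat h\ge q^{1/4}/K_\delta,\qquad \|(I-H_{\hat h})f\|^2\le K_\delta\,q^{1/2},\qquad \|H_{\hat h}W\|_\infty\le K_\delta\,q^{-1/4}\sqrt{\log q}.$$

*Proof.* Here constants may also depend on $r,s,a,b,B$. Let $0=\nu_1\le\dots\le\nu_N$ be the eigenvalues of $\Delta$, where $N=rq$. Let $f_k$ and $z_k$ be the coefficients of $f$ and $W$ in an orthonormal eigenbasis. The values of $f$ within one street differ by at most $B$, so $\|f\|_\infty\le b+B$ and $\sum_kf_k^2\lesssim q$.

Put $d_k=h^2\nu_k/(1+h^2\nu_k)$, let $\bar d$ be their average, and put $\omega_k=d_k/\bar d$. Both $\nu_N$ and the average eigenvalue are $\asymp1$. Concavity gives $d_k\ge d_N\nu_k/\nu_N$, so $\bar d\asymp d_N$. It follows that $\omega_k$ is nondecreasing in $k$, with

$$\sum_k\omega_k=N,\qquad d_k\le\omega_k\lesssim\min\{1,(1+h^2)\nu_k\}.$$

Up to a factor independent of $h$, the GCV criterion equals

$$\sum_k\omega_k^2(f_k+sz_k)^2=s^2\sum_kz_k^2+\sum_k\omega_k^2f_k^2+s^2U(h)+\operatorname{Rem}(h),$$

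where

$$U(h)=\sum_k(\omega_k-1)^2,\qquad \operatorname{Rem}(h)=2s\sum_k\omega_k^2f_kz_k+s^2\sum_k(\omega_k^2-1)(z_k^2-1).$$

Summation by parts gives

$$\sup_h|\operatorname{Rem}(h)|\lesssim\max_l\Big|\sum_{k\le l}f_kz_k\Big|+\max_l\Big|\sum_{k\le l}(z_k^2-1)\Big|=:\xi\sqrt q ,$$

and $\mathbb E\xi^2\lesssim1$ by Doob's inequality.

Lemma 2 and the integral formula show that the kernel of $H_h$ satisfies

$$\|H_h(x,\cdot)\|\lesssim1/h,\qquad 1\le h\le\ell. \tag{4}$$

At $h=q^{1/4}$ we have $\bar d\asymp1$. For this $h$, then, $\sum_k\omega_k^2f_k^2\lesssim h^2B^2\lesssim\sqrt q$, and $U(h)\lesssim\operatorname{tr}H_h^2\lesssim q/h^2=\sqrt q$. Since $\hat h$ minimizes the criterion and $\omega_k\ge d_k$,

$$\|(I-H_{\hat h})f\|^2+U(\hat h)\lesssim(1+\xi)\sqrt q. \tag{5}$$

We next bound $U$ from below. For $2\le w\le\ell$, choose $\gtrsim q/w^2$ intersections $v$ at mutual distances greater than $2w+2$. The functions $(1-\operatorname{dist}(v,\cdot)/w)_+$ have disjoint, nonadjacent supports, energy $\lesssim1$, and squared norm $\gtrsim w^2$. By the min–max principle, $\gtrsim q/w^2$ eigenvalues are $\lesssim w^{-2}$. This also holds for $w>\ell$, because $\nu_1=0$.

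Take $w^2$ to be a large multiple of $1+h^2$. Then $\omega_k\le\frac12$ for these eigenvalues, so $U(h)\gtrsim q/(1+h^2)$. Together with (5) and Markov's inequality, this proves the first two claims.

For $h\ge h'$ and $\theta=(h'/h)^2$ we have $H_h=(\theta I+(1-\theta)H_h)H_{h'}$. Therefore

$$\|H_hg\|_\infty\le\|H_{h'}g\|_\infty,\qquad h\ge h'. \tag{6}$$

Apply this with $g=W$ and with $h'$ equal to the deterministic lower bound just obtained for $\hat h$. The third claim follows from (4) and a union bound over the segments, after enlarging $K_\delta$. $\square$

## Appendix B. Proofs of the main results

### Proof of Theorem 1

**(i)** By (2), the regret is at most $2\|(I-H_h)f\|_\Psi+2s\|H_hW\|_\Psi$. Apply Lemmas 3(c) and 4. The two terms of the resulting bound coincide at $h=h_*$. The second inequality in (2) supplies the term $(b-a)m$ in $R_*$.

**(ii)** We use a hypercube of alternatives, as in Assouad's method [19]. Put

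$$w=\min\{\lceil h_*\rceil,\lfloor m/\kappa\rfloor\}\asymp\max\{1,h_*\}.$$

Take the route and the $n\ge m/(\kappa w)$ stretches provided by (A3). Let $v_j$ be the distant intersection on the $j$th alternative, and put

$$t_j=\operatorname{dist}(o,v_j),\qquad \varphi_j=(1-\operatorname{dist}(v_j,\cdot)/w)_+ .$$

On the support of $\varphi_j$, the distance from $o$ lies in $(t_j-w,t_j+w)$. This interval lies within the range of distances covered by stretch $j$, because $v_j$ is at least $w$ away from both of its endpoints. So these intervals are disjoint, and $n\le m/(2w)$. Moreover, $\varphi_j$ vanishes on the original route and on the other alternatives, and it has total mass $w$ along alternative $j$.

For independent uniform signs $\theta_j$, and a small constant $c>0$, let

$$f_\theta=\bar\tau+\alpha\sum_j\theta_j\varphi_j,\qquad \alpha=c\min\{b-a,\ sw^{-D/2}\}.$$

By (A1), $\|\varphi_j\|^2\lesssim w^D$ and

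$$\mathcal E(f_\theta)\lesssim\alpha^2nw^{D-2}\lesssim c^2s^2mw^{-3}\lesssim c^2B^2 .$$

We can therefore fix $c$ so that $f_\theta\in\mathcal F(B)$ and $\alpha\|\varphi_j\|/s\le1/9$ for all $j$.

Since the supports are disjoint,

$$\eta_j:=\mathbb E[\theta_j\mid Y]=\tanh\big(\alpha\langle Y-\bar\tau,\varphi_j\rangle/s^2\big).$$

Hence $\mathbb E|\eta_j|\le\frac1{81}+\frac19\le\frac18$.

For each $i\in\{0,\dots,m-1\}$, every route contains a street whose endpoints are at distances $i$ and $i+1$ from $o$. The posterior mean time of that street is at least $\bar\tau-\alpha|\eta_j|$ if $t_j-w\le i<t_j+w$. It equals $\bar\tau$ if there is no such $j$. All other streets have positive posterior mean time. Thus the route $\psi$ returned by any rule satisfies

$$\mathbb E\,T_{f_\theta}(\psi)\ge\bar\tau m-2w\alpha\sum_j\mathbb E|\eta_j|\ge\bar\tau m-\tfrac14\alpha wn .$$

Taking alternative $j$ exactly when $\theta_j=-1$ gives a route whose duration has mean $\bar\tau m-\frac12\alpha wn$. The regret, averaged over $\theta$ and the data, is therefore at least $\frac14\alpha wn\gtrsim\alpha m\asymp R_*$. $\square$

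### Proof of Theorem 2

Write $Y'=f+\sqrt2sW'$ and $Y''=f+\sqrt2sW''$, and put

$$R_j=\operatorname{Reg}_f(\psi_j),\qquad Z_j=\sqrt2s\|H_{h_j}W'\|_\Psi,\qquad \xi_{ij}=\sqrt2s\langle H_{h_i}W'',1_{\psi_j}-1_{\psi_i}\rangle .$$

By Lemma 4, there is a constant $K_0$ with $\mathbb EZ_i\le K_0\gamma_i$ for all $i$. Define

$$\zeta=\max\Big\{0,\ \max_i\big(Z_i-(K_0+1)\gamma_i\big),\ \max_{i\le j}\big(|\xi_{ij}|-\gamma_i\big)\Big\}.$$

We first bound $\mathbb E\zeta$. By Lemma 3(b), or trivially if $i=0$, the Lipschitz constant of $Z_i$ is $\lesssim\gamma_i(2^i/m)^{1/2}$. Given $Y'$, the variable $\xi_{ij}$ is centered Gaussian, and its standard deviation obeys the same bound. Using $(x-\gamma)_+\le x^4/\gamma^3$, we obtain

$$\mathbb E\zeta\lesssim\sum_{i=0}^J(J-i+2)\,\gamma_i\,(2^i/m)^2\lesssim\gamma_J .$$

By (2) and the definition of $\zeta$,

$$R_j\lesssim U_j:=\beta_j+\gamma_j+\zeta,\qquad |\Gamma_{ij}-(R_j-R_i)|\le2\beta_i+\gamma_i+\zeta\quad(i\le j). \tag{7}$$

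Since $R_i\ge0$ and $\beta_i\le\beta_j$, it follows that $C_j\le\gamma_j+R_j+2\beta_j+\zeta\lesssim U_j$. Hence $C_{\hat\jmath}\lesssim U_j$ for every $j$.

Fix $j$. If $\hat\jmath\le j$, then (7) and $\gamma_{\hat\jmath}\le C_{\hat\jmath}$ give

$$R_{\hat\jmath}\lesssim\beta_j+C_{\hat\jmath}+\zeta\lesssim U_j .$$

If $\hat\jmath>j$, then $\Gamma_{j\hat\jmath}\le C_{\hat\jmath}+\gamma_j$, and (7) gives

$$R_{\hat\jmath}\le R_j+C_{\hat\jmath}+2\beta_j+2\gamma_j+\zeta\lesssim U_j .$$

Taking expectations proves the first claim.

For $f\in\mathcal F(B)$ we have $\beta_0=0$, and Lemma 3(c) gives $\beta_j\lesssim Bm^{1/2}2^{j(3-D)/2}$. Choose $j=0$ if $h_*<2$, and $j=\lfloor\log_2h_*\rfloor$ otherwise. Together with the second inequality in (2), this proves the second claim. $\square$

### Proof of Theorem 3

Constants may now depend on $r,s,a,b,B$ and $\delta$. In parts (i) and (ii) we work on the event of Lemma 5 and write $H=H_{\hat h}$.

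**(i)** Apply Lemma 3(c) with radius $q^{1/4}$ to $g=(I-H)f$. As $\|g\|^2\lesssim\sqrt q$ and $\mathcal E(g)\le B^2$, we get $\|g\|_\Psi\lesssim m^{1/2}q^{1/8}$. Since $m\lesssim\sqrt q$, we also have

$$\|HW\|_\Psi\le\kappa m\|HW\|_\infty\lesssim m^{1/2}\sqrt{\log q}=o(m^{1/2}q^{1/8}). \tag{8}$$

The claim follows from (2).

**(ii)** We construct a narrow fast corridor and a wide but less attractive district, and show that GCV sends the driver to the district.

Put $o$ at the origin and let $v=(0,k)$. Let $\pi$ be a route that alternates between steps north and east. For a small $\varepsilon\in(0,1)$ to be fixed later, put

$$w=\varepsilon q^{1/4},\qquad \varphi=(1-\operatorname{dist}(\pi,\cdot)/w)_+,\qquad g=(1-2\operatorname{dist}(v,\cdot)/k)_+,$$

and

$$\tilde f=\bar\tau-\tfrac12\alpha g,\qquad f=\tilde f-\alpha\varphi,\qquad \alpha=c_1(w/m)^{1/2}.$$

Here $w\to\infty$, $w=o(m)$ and $\alpha\to0$. We have $\mathcal E(\varphi)\lesssim m/w$ and $\mathcal E(g)\lesssim1$. So for a small $c_1$, independent of $\varepsilon$, eventually $f\in\mathcal F(B)$.

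*Visiting the district is costly.* At a point with coordinates $(x_1,x_2)$, we have $|x_2-x_1|<w+1$ on the support of $\varphi$, and $x_2-x_1>k/2$ on the support of $g$. For large $m$ the supports are disjoint, every street takes time at least $\bar\tau-\alpha$, and $T_f(\pi)=(\bar\tau-\alpha)m$.

A route that meets the support of $g$ has at least $m/4$ streets on which $\varphi$ vanishes. Each of these takes time at least $\bar\tau-\alpha/2$. The regret of such a route under $f$ is therefore at least $\alpha m/8$.

*GCV visits the district.* Under $\tilde f$, the route of $m$ streets through $v$ takes time at most $\bar\tau m-\alpha m/16$. Any route that avoids the support of $g$ takes time at least $\bar\tau m$. By (2), applied to $\tilde f$, it thus suffices to show that $\|HY-\tilde f\|_\Psi<\alpha m/32$. We have

$$HY-\tilde f=-\alpha H\varphi+\tfrac12\alpha(I-H)g+sHW .$$

The function $\varphi$ has mass $\lesssim wR$ in each ball of radius $R\ge1$. Lemma 3(a), inequality (6) and Lemma 5 therefore give $\|H\varphi\|_\infty\lesssim wq^{-1/4}=\varepsilon$. Fix $\varepsilon$ so small that $\|\alpha H\varphi\|_\Psi\le\alpha m/64$. From now on $\alpha m\asymp m^{1/2}q^{1/8}$, so the third term is $o(\alpha m)$ by (8).

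The second term equals $u=-(I-H)f-\alpha(I-H)\varphi$. Since $\|\alpha\varphi\|^2\lesssim\alpha^2mw\lesssim\sqrt q$, Lemma 5 gives $\|u\|^2\lesssim\sqrt q$. Also $\mathcal E(u)\le\alpha^2\mathcal E(g)\lesssim\alpha^2$. Apply Lemma 3(c) with radius $q^{1/4}/\alpha$, which is $O(q^{3/8})$ and hence eventually lies in $[1,\ell]$. This yields

$$\|u\|_\Psi^2\lesssim m\alpha q^{1/4}=o(\alpha^2m^2),$$

where the last step uses $q=o(m^4)$. So eventually $\operatorname{Reg}_f(\psi_{\rm GCV})\ge\alpha m/8\asymp m^{1/2}q^{1/8}$.

**(iii)** With $v$ as before, let

$$g=(1-\operatorname{dist}(v,\cdot)/(\varepsilon k))_+,\qquad f=\bar\tau-\varepsilon g .$$

For small $\varepsilon$ and large $k$, this $f$ lies in $\mathcal F(B)$. Let $\bar\tau+\eta_e$ be the result of clipping $\bar\tau+s\langle W,1_e\rangle$ to $[a,b]$. The $\eta_e$ are i.i.d., symmetric, bounded and nondegenerate. The estimated time of street $e$ lies between $\bar\tau+\eta_e-\varepsilon$ and $\bar\tau+\eta_e$.

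Choose the better way around each of the $k$ unit squares on the diagonal. By the law of large numbers, with probability tending to one this gives a route of estimated duration at most $(\bar\tau-c_2)m$. Here $c_2>0$ does not depend on $\varepsilon$.

Call a route *good* if its regret is less than $\varepsilon^2k/2$. Comparison with the route of $m$ streets through $v$ shows that, for large $k$, a good route has true duration less than $\bar\tau m$. It therefore passes within $\varepsilon k$ of $v$, and it has $m+O(\varepsilon m)$ streets. Apart from $O(\varepsilon m)$ steps, it goes north until it comes this close to $v$ and east afterwards. There are thus at most $\exp(O(\varepsilon\log(1/\varepsilon))m)$ good routes.

For small $\varepsilon$, Hoeffding's inequality and a union bound show that, with probability tending to one, every good route has $\sum_{e\in\psi}\eta_e\ge-c_2m/2$. Its estimated duration is then at least $(\bar\tau-\varepsilon-c_2/2)m$, which exceeds $(\bar\tau-c_2)m$. So the selected route is not good, and its regret is at least $\varepsilon^2m/4$. $\square$

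## References

[1] H. Aldridge-Krawciw and I. Aldridge. Low-rank denoising for predict-then-optimize. arXiv:2609.15111, 2026.

[2] E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[4] E. Carlen, S. Kusuoka and D. Stroock. Upper bounds for symmetric Markov transition functions. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.

[5] S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* 28, 2018.

[6] J. T. Cox, A. Gandolfi, P. Griffin and H. Kesten. Greedy lattice animals I: upper bounds. *Ann. Appl. Probab.* 3, 1993.

[7] A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Sci.* 68, 2022.

[8] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 2011.

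[9] G. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* 21, 1979.

[10] A. Grigor'yan. Gaussian upper bounds for the heat kernel on arbitrary manifolds. *J. Differential Geom.* 45, 1997.

[11] V. Gupta and P. Rusmevichientong. Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.* 67, 2021.

[12] R. Kamphuis, M. Mandjes and P. Serra. Road traffic estimation and distribution-based route selection. arXiv:2210.01469, 2022.

[13] A. Kirichenko and H. van Zanten. Estimating a smooth function on a large graph by Bayesian Laplacian regularisation. *Electron. J. Stat.* 11, 2017.

[14] A. Kirichenko and H. van Zanten. Minimax lower bounds for function estimation on graphs. *Electron. J. Stat.* 12, 2018.

[15] A. Kneip. Ordered linear smoothers. *Ann. Statist.* 22, 1994.

[16] D. Matsypura, Y. Pan and H. Wang. Learning shortest paths when data is scarce. arXiv:2601.03629, 2026.

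[17] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[18] V. Sadhanala, Y.-X. Wang and R. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *Advances in Neural Information Processing Systems* 29, 2016.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[20] C. Yan, J. Johndrow, D. Woodard and Y. Sun. Efficiency of ETA prediction. *SIAM J. Math. Data Sci.* 6, 2024.
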